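\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Mu}{\M_{\mathrm{union}}}
\newcommand{\Mnp}{\M_{\mathrm{nonpar}}}
\newcommand{\mr}{\hat\Delta_{\mathrm{mr}}}

\title{A Short Proof of Multiple Robustness for Double Negative Control
Adjustment with Categorical Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden confounders can bias observational estimates of a treatment effect, and a pair of negative controls can remove this bias. For categorical confounders, Shi, Miao, Nelson and Tchetgen Tchetgen constructed an estimator of the average treatment effect that is regular and asymptotically linear when one of three working models is correct, and efficient when all three are. We give a short proof of their theorem that is the same for any number of categories. It rests on two algebraic identities. The estimating function is a weighted residual plus a contrast, and its weights are barycentric coordinates of the mean of the negative control outcome. Each of the three robustness properties then takes one line, and the influence function is found without differentiating any nuisance function. We also justify the passage from the nonparametric efficiency bound to the bound for the union model. This step needs a weak nondegeneracy condition, as an example shows.
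\end{abstract}

\section{Introduction}

An observational study can rarely measure every common cause of treatment and outcome. Negative controls carry information about the causes that were missed. A negative control exposure has no effect on the outcome, and a negative control outcome does not respond to treatment. Such variables have long been used to reveal confounding \citep{lipsitch}, and \citet{miao} showed that one of each kind can identify the average treatment effect (ATE).

\citet{shi}, hereafter SMNT, developed inference for the categorical case. Their main result is Theorem~2, extended to polytomous variables in their Theorem~4. It concerns an estimator that is valid in the union of three semiparametric models and efficient in their intersection. Later work uses two bridge functions, $h$ for the outcome and $q$ for the treatment. \citet{cui} derived the efficient influence function (EIF) in these terms and proved that it is unbiased when either bridge is correct. \citet{kallus} and \citet{ghassami} studied nonparametric estimation of the bridges. The bias is bilinear in the two errors, as for the functionals of \citet{rotnitzky}.

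The bridge argument is the simplest earlier one in this area, but it does not give the theorem of SMNT. Their estimator is built from different nuisance functions, and in their first model both bridges may be wrong. The only proof of the three-model theorem that we know is the original. It reparameterizes the ATE by a long matrix calculation, differentiates each nuisance function along a path, and checks every term of the result in each model, once for binary and once for polytomous variables.

In this paper we replace those calculations by the two identities of Lemma~\ref{lem:alg}, which hold at every value of the working models. They reduce the bias to the product of two explicit factors. One model annuls the first factor, another annuls the second, and the remaining model makes $h$ correct. A single Taylor expansion then gives both asymptotic linearity and regularity.

Several ideas are borrowed. The form \eqref{eq:bridgeform} is that of \citet{cui}, and \eqref{eq:bary} is a finite version of their equation for $q$. The use of an adjoint equation to handle the derivative of $h$ appears in \citet{severini}, and \citet{yao} use it to avoid differentiating a bridge. For the links between robustness, orthogonality and efficiency in union models, see \citet{rr}, \citet{ying} and \citet{chen}. Our contribution is to carry out this reduction for the estimator of SMNT at misspecified values, which yields all three models at once.

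Section~\ref{sec:id} gives identification and the two identities. Section~\ref{sec:est} states the results on estimation, and Section~\ref{sec:final} concludes. All proofs are in the supplementary material that follows. They use no result of SMNT or of the bridge literature.

\section{Identification and reparameterization}\label{sec:id}

We observe independent copies of $O=(Y,W,V)$, where $V=(A,Z,X)$. Here $A$ is a binary treatment, $Y$ an outcome, $Z$ and $W$ the negative control exposure and outcome, and $X$ a vector of covariates. The confounder $U$ is not observed. The counterfactual outcomes are integrable, and the target is $\Delta=E[Y(1)-Y(0)]$. The following are Assumptions 1--3 and $4'$ of SMNT.

\begin{assumption}\label{a1}
Exclusion: $Y(a,z)=Y(a)$ and $W(a,z)=W$ for all $a,z$.
\end{assumption}
\begin{assumption}\label{a2}
Latent ignorability: $(A,Z)\ind(Y(a),W)\mid(U,X)$ for each $a$.
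\end{assumption}
\begin{assumption}\label{a3}
Consistency and positivity: $Y=Y(A)$, and $P(A=a,Z=z\mid X)>0$ for all $a,z$.
\end{assumption}
\begin{assumption}\label{a4}
Completeness: each of $U,Z,W$ has $k+1$ levels, and the matrix $P(\mathbf W\mid\mathbf Z,a,X)$ of conditional probabilities is invertible for each $a$.
\end{assumption}

\subsection{Identification}

Every function below may depend on $X$, and we omit this argument. Denote the levels of $Z$ by $z_0,\dots,z_k$. Code the levels of $W$ as $0,e_1,\dots,e_k\in\mathbb R^k$, where the $e_j$ are the unit vectors. Any function $g(w,a)$ of these levels extends uniquely to an affine function of $w$. Its \emph{slope} is a row vector that depends on $a$. Write $\D g(w)=g(w,1)-g(w,0)$, and put
\[
f(a,z)=P(A=a,Z=z\mid X),\quad \mu(a,z)=E[W\mid a,z,X],\quad m(a,z)=E[Y\mid a,z,X].
\]
We also write $f$ for the marginals and conditionals of $f(a,z)$. Since $g$ is affine,
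\begin{equation}\label{eq:affine}
E[g(W,A)\mid V]=g(\mu(A,Z),A).
\end{equation}

Let $\delta(z)=\mu(1,z)-\mu(0,z)$, and let $\xi(a)$ be the $k\times k$ matrix with columns $\mu(a,z_j)-\mu(a,z_0)$. When $\xi(a)$ is invertible, let $R(a)$ be the row vector for which $R(a)\xi(a)$ has entries $m(a,z_j)-m(a,z_0)$, and define
\begin{equation}\label{eq:h}
h(w,a)=m(a,z_0)+R(a)\{w-\mu(a,z_0)\},\qquad \tau(X)=E[\D h(W)\mid X].
\end{equation}

\begin{lemma}\label{lem:id}
If $f>0$ and both matrices $\xi(a)$ are invertible, then $h$ is the only function satisfying $E[Y-h(W,A)\mid V]=0$. Under Assumptions \ref{a1}--\ref{a4}, these conditions hold and $\Delta=E[\tau(X)]$.
\end{lemma}

As in SMNT, the statistical models are sets of laws of $O$. The model $\Mnp$ requires only that $f>0$, that $\xi$ be invertible, and that $Y$ and $\tau$ be integrable. On it we define $\Delta(P)=E[\tau(X)]$.

\subsection{Reparameterization}

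Let $\pi(z_j)=e_j^{\sf T}$ for $j\ge1$ and $\pi(z_0)=-(1,\dots,1)$. Put
\[
\bar R(z)=\sum_a f(a\mid z)R(1-a),\qquad
c(a,z)=\frac{\pi(z)\,\xi(a)^{-1}\sum_{z'}f(1-a,z')\delta(z')}{f(a,z)} .
\]
The uncentered estimating function of SMNT is $\phi=\phi^{\rm conf}-\phi^{\rm bias}$, where
\begin{align*}
\phi^{\rm conf}&=\frac{2A-1}{f(A\mid Z)}\{Y-m(A,Z)\}+m(1,Z)-m(0,Z),\\
\phi^{\rm bias}&=\frac{2A-1}{f(A\mid Z)}\bar R(Z)\{W-\mu(A,Z)\}+c(A,Z)\{Y-h(W,A)\}+R(1-A)\delta(Z).
\end{align*}

\begin{remark}
This is the function in Theorem 3 of SMNT and in their proofs for the binary case. Their main text prints $Y-m(A,Z)$ in place of $Y-h(W,A)$, in $\phi^{\rm bias}$ and in the estimating equation for $R$. We follow their proofs. By Theorem~\ref{thm:eif} below, the other version is not the EIF unless the two coincide.
\end{remark}

The next lemma involves no probability law. It therefore applies equally to true and to misspecified nuisance functions.

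\begin{lemma}\label{lem:alg}
Take any positive probability function $f$ and any $\mu(a,z)$, $m(a,z_0)$ and $R(a)$ for which $\xi$ is invertible. Define $h$ by \eqref{eq:h}, and set $m(a,z)=h(\mu(a,z),a)$ and
\[
q(a,z)=\frac{2a-1}{f(a\mid z)}-c(a,z),\qquad \omega(a,z)=(2a-1)f(a,z)q(a,z).
\]
Then
\begin{equation}\label{eq:bridgeform}
\phi=\Phi(h,q):=q(A,Z)\{Y-h(W,A)\}+\D h(W),
\end{equation}
and, for each $a$,
\begin{equation}\label{eq:bary}
\sum_z\omega(a,z)=1,\qquad \sum_z\omega(a,z)\mu(a,z)=\sum_{a',z}f(a',z)\mu(a',z).
\end{equation}
\end{lemma}

Thus the $k+1$ points $\mu(a,z)$ of one treatment arm form a simplex, and $\omega(a,\cdot)$ gives the barycentric coordinates of the overall mean of $W$. These coordinates sum to one even if $\mu$ is wrong. They also do not change when all the points are translated. These two properties account for the first two models below.

\section{Semiparametric estimation}\label{sec:est}

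\subsection{Parametric working models}

The working parameter $\theta$ has five finite-dimensional blocks that vary independently:
\[
\begin{array}{c|c|c|c|c}
\alpha&\beta^Y&\beta^{W0}&\beta^C&\beta^R\\ \hline
f(a,z)&m(a,z_0)&\mu(0,z_0)&\mu(a,z)-\mu(0,z_0)&R(a)
\end{array}
\]
A model for the contrasts in the fourth column is the same as a compatible pair of models for $\delta$ and $\xi$. Thus $\beta^C$ collects the parameters $\beta^{WA}$ and $\beta^{WZ}$ of SMNT. A subscript $\theta$ marks a function built from the working models as in Lemma~\ref{lem:alg}. Functions without this subscript are the true ones. Consider three submodels of $\Mnp$:
\begin{itemize}
\item[$\M_1$:] the models indexed by $\theta_1=(\alpha,\beta^R)$ are correct;
\item[$\M_2$:] the models indexed by $\theta_2=(\alpha,\beta^C)$ are correct;
\item[$\M_3$:] the models indexed by $\theta_3=(\beta^Y,\beta^{W0},\beta^C,\beta^R)$ are correct.
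\end{itemize}
Write $\Mu=\M_1\cup\M_2\cup\M_3$, and let $\theta_{-j}$ denote the blocks outside $\theta_j$.

The estimating function $\Psi_\theta$ for $\theta$ also has five blocks. The first three are likelihood scores for $\alpha$, $\beta^Y$ and $\beta^{W0}$. Each depends only on its own parameter, and has mean zero at the true value when its own working model is correct. The last two are
\begin{align*}
\Psi^C_\theta&=\{b_0(V)-E_\alpha[b_0(V)\mid X]\}\{W-\mu_\theta(A,Z)\},\\
\Psi^R_\theta&=\{b_1(V)-E_\alpha[b_1(V)\mid A,X]\}\{Y-h_\theta(W,A)\}.
\end{align*}
Here $E_\alpha$ is computed under $f_\theta$, and the analyst chooses the matrix $b_0$ and the vector $b_1$ to give as many equations as parameters. We assume that $\Psi_\theta$ is integrable. In the order of the table, no block of $\Psi_\theta$ depends on a later parameter. Let $\Psi_{j,\theta}$ collect the blocks belonging to $\theta_j$.

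\begin{lemma}\label{lem:rob}
Suppose that $P\in\M_j$ and that $\theta_j$ has its true value. Then, whatever the value of $\theta_{-j}$, we have $E[\Psi_{j,\theta}]=0$, and $E[\phi_\theta\mid X]=\tau(X)$ whenever $\phi_\theta$ is defined.
\end{lemma}

\subsection{Efficient influence function in the nonparametric model}

Write $Qg=\int g\,dQ$. A \emph{path} $(P_t)$ through $P=P_0$ is differentiable in quadratic mean at $t=0$, with score $S$. To justify differentiation under the integral, call an integrable $F\ge0$ \emph{stable} along the path if $\int F\,d|P_t-P|\to0$. A \emph{line} is a path $dP_t=(1+tS)\,dP$ with $S$ bounded and of mean zero. Every integrable $F$ is stable along a line.

Suppose that the derivative of $\Delta(P_t)$ at zero is $E[IF\cdot S]$ on all regular paths of a model. The EIF is then the projection of $IF$ on the closed linear span of their scores, and the efficiency bound is its variance \citep[Section 25.3]{vdv}. In $\Mnp$, call a path regular if its functions $h_t$ tend to $h$ pointwise and $\Phi(h_t,q)^2\le F$ for some stable $F$.

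\begin{theorem}\label{thm:eif}
If $E[\phi^2]<\infty$, then the EIF of $\Delta$ in $\Mnp$ is $EIF=\phi-\Delta$.
\end{theorem}

The EIF of $E[m(1,Z)-m(0,Z)]$ is the centered $\phi^{\rm conf}$ \citep{rrz}. Subtraction gives the centered $\phi^{\rm bias}$ as the EIF of the bias term, which is Theorems 1 and 3 of SMNT.

\subsection{Multiply robust estimation of $\Delta$}

Let $\pn$ be the empirical measure, let $\hat\theta$ solve $\pn\Psi_\theta=0$, and put $\mr=\pn\phi_{\hat\theta}$. SMNT assume the usual regularity conditions for estimating equations. We state them explicitly, writing $\partial$ for the derivative in $\theta$.
\begin{itemize}
\item[(R1)] $\hat\theta$ converges in probability to an interior zero $\theta^*$ of $E[\Psi_\theta]$. Each block of $\theta^*$ is the only zero of its own equation when the other blocks are held at $\theta^*$.
\item[(R2)] On a closed ball $B_0$ around $\theta^*$, the function $\Lambda_\theta=(\phi_\theta,\Psi_\theta)$ is defined and continuously differentiable in $\theta$, and $F=|\Lambda_{\theta^*}|^2+\sup_{B_0}|\partial\Lambda_\theta|$ is integrable.
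\item[(R3)] $J=E[\partial\Psi_{\theta^*}]$ is nonsingular.
\end{itemize}
Put $G=E[\partial\phi_{\theta^*}]$. A path in $\Mu$ is regular if it lies in one $\M_j$, the true value of $\theta_j$ is differentiable along it, and $F$ is stable. The last part of the theorem uses one further condition.
\begin{itemize}
\item[(N)] In almost every stratum $V=v$, either $Y$ is not a function of $W$, or $Y=h(W,A)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $P\in\Mu$ satisfy (R1)--(R3).
\begin{itemize}
\item[(a)] The estimator $\mr$ is regular in $\Mu$ and asymptotically linear, with influence function
\[
IF_{\rm union}=\phi_{\theta^*}-\Delta-GJ^{-1}\Psi_{\theta^*}.
\]
In particular, $\sqrt n(\mr-\Delta)\to_d N(0,E[IF_{\rm union}^2])$.
\item[(b)] If $P\in\M_1\cap\M_2\cap\M_3$, then $IF_{\rm union}=EIF$, so the asymptotic variance is the nonparametric bound $E[EIF^2]$.
\item[(c)] If in addition (N) holds, then $E[EIF^2]$ is also the efficiency bound in $\Mu$.
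\end{itemize}
\end{theorem}

\begin{remark}\label{rem:N}
SMNT prove (b) and conclude efficiency in $\Mu$ from it, without stating (N). Some such condition must be counted among their regularity conditions, because (c) can fail without it. The condition is weak. Under Assumptions \ref{a1}--\ref{a4}, it holds automatically if $P(U=u\mid V)>0$ for every $u$. Both claims are proved in Section~\ref{s:N}.
\end{remark}

\section{Final remarks}\label{sec:final}

The decomposition of the ATE into a confounded contrast and a bias term is useful for interpretation, but it obscures a cancellation between the two parts. Once they are combined as in \eqref{eq:bridgeform}, multiple robustness is a statement about averaging an affine function over a simplex. The number of categories enters only as the dimension of that simplex. Like the theorem of SMNT, the argument concerns variables with equally many levels. It makes no efficiency claim when $Z$ or $W$ has more levels than $U$.

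\bigskip
\begin{center}\Large Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand\thesection{S.\arabic{section}}

\section{Proof of Lemma~\ref{lem:id}}

Condition on $X$. By \eqref{eq:affine}, the equation $E[Y-g(W,A)\mid V]=0$ says that $g(\mu(a,z),a)=m(a,z)$ for all $a,z$. Differences in $z$ determine the slope to be $R(a)$, and $z=z_0$ determines the intercept. So $h$ is the unique solution.

Now impose the assumptions. In $P(\mathbf W\mid\mathbf Z,a)$, replace the row for $W=0$ by the sum of all rows, which is a row of ones. Then subtract the column for $z_0$ from the others. This shows that the determinant equals $\det\xi(a)$, so $\xi(a)$ is invertible.

Assumption~\ref{a2} gives $P(\mathbf W\mid\mathbf Z,a)=P(\mathbf W\mid\mathbf U)P(\mathbf U\mid\mathbf Z,a)$. The factors are square, hence invertible. There is therefore a function $g$ with
\begin{equation}\label{eq:latent}
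E[Y(a)-g(W,a)\mid U,X]=0,\qquad a=0,1.
\end{equation}
By Assumption~\ref{a2}, this remains true if we also condition on $(A,Z)$. Consistency then gives $E[Y-g(W,A)\mid V]=0$, so $g=h$. Averaging \eqref{eq:latent} over $U$ gives $E[Y(1)-Y(0)\mid X]=\tau(X)$. \qed

\section{Proof of Lemma~\ref{lem:alg}}

The definitions give
\begin{align*}
Y-m(A,Z)&=Y-h(W,A)+R(A)\{W-\mu(A,Z)\},\\
R(A)-\bar R(Z)&=(2A-1)f(A\mid Z)\{R(1)-R(0)\}.
\end{align*}
The three residual terms of $\phi$ therefore add up to
\[
q(A,Z)\{Y-h(W,A)\}+\{R(1)-R(0)\}\{W-\mu(A,Z)\}.
\]
The other terms add up to
\[
m(1,Z)-m(0,Z)-R(1-A)\delta(Z)=\D h(\mu(A,Z)).
\]
Indeed, for $A=1$ we have $m(0,Z)+R(0)\delta(Z)=h(\mu(1,Z),0)$, and for $A=0$ we have $m(1,Z)-R(1)\delta(Z)=h(\mu(0,Z),1)$. Since $\D h$ is affine with slope $R(1)-R(0)$, the sum of the last two displays is \eqref{eq:bridgeform}.

Next, $(2a-1)\delta(z)=\mu(a,z)-\mu(1-a,z)$, so
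\[
\omega(a,z)=f(z)+\pi(z)\xi(a)^{-1}\sum_{z'}f(1-a,z')\{\mu(1-a,z')-\mu(a,z')\}.
\]
We have $\sum_z\pi(z)=0$ and $\sum_z\mu(a,z)\pi(z)=\xi(a)$. The first equality gives $\sum_z\omega(a,z)=1$. The second gives
\[
\sum_z\omega(a,z)\mu(a,z)=\sum_z\bigl[\{f(z)-f(1-a,z)\}\mu(a,z)+f(1-a,z)\mu(1-a,z)\bigr],
\]
which is the rest of \eqref{eq:bary}. \qed

\section{Proof of Lemma~\ref{lem:rob}}

Put $g=h-h_\theta$, which has slope $r=R-R_\theta$. The three models say the following.
\begin{itemize}
\item[$\M_1$:] $f_\theta=f$ and $r=0$, so $g$ depends only on $(A,X)$.
\item[$\M_2$:] $f_\theta=f$, and $\mu-\mu_\theta$ depends only on $X$.
\item[$\M_3$:] $g=0$ and $\mu_\theta=\mu$.
\end{itemize}
By \eqref{eq:bridgeform} and Lemma~\ref{lem:id},
\begin{equation}\label{eq:bias1}
E[\phi_\theta\mid X]-\tau(X)=E[q_\theta(A,Z)g(W,A)-\D g(W)\mid X].
\end{equation}
This is zero under $\M_3$. In the other two models $f_\theta=f$. By \eqref{eq:affine} and $\sum_z\omega_\theta(a,z)=1$, the right side then equals
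\begin{equation}\label{eq:bias2}
\sum_a(2a-1)\,r(a)\Bigl\{\sum_z\omega_\theta(a,z)\mu(a,z)-\sum_{a',z}f(a',z)\mu(a',z)\Bigr\}.
\end{equation}
Under $\M_1$ the factor $r(a)$ vanishes. Under $\M_2$ the expression in braces vanishes: it is zero for $\mu_\theta$ by \eqref{eq:bary}, and translating $\mu_\theta$ to $\mu$ does not change it.

It remains to consider $\Psi^C_\theta$ and $\Psi^R_\theta$. Given $V$, their second factors have means $(\mu-\mu_\theta)(A,Z)$ and $E[g(W,A)\mid V]$. Both are zero under $\M_3$. Under $\M_2$ the former depends only on $X$, and the first factor of $\Psi^C_\theta$ is centered given $X$. Under $\M_1$ the latter depends only on $(A,X)$, and the first factor of $\Psi^R_\theta$ is centered given $(A,X)$. \qed

\section{Proof of Theorem~\ref{thm:eif}}

We use a standard fact about paths. If $u_t\to u$ pointwise and $u_t^2\le F$ with $F$ stable, then
\begin{equation}\label{eq:dqm}
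\frac{(P_t-P)u_t}{t}=\int\frac{\sqrt{dP_t}-\sqrt{dP}}{t}\;u_t\bigl(\sqrt{dP_t}+\sqrt{dP}\bigr)\longrightarrow E[uS].
\end{equation}
The first factor tends in $L_2$ to $S\sqrt{dP}/2$. The second tends to $2u\sqrt{dP}$, by dominated convergence and the bound $\int u_t^2(\sqrt{dP_t}-\sqrt{dP})^2\le\int F\,d|P_t-P|$.

Lemma~\ref{lem:id} gives $P_t\Phi(h_t,q)=\Delta(P_t)$. We also have $P\Phi(h_t,q)=\Delta(P)$. To see this, apply \eqref{eq:bias1} and \eqref{eq:bias2} with $g=h-h_t$ and the true $q$, for which the braces vanish by \eqref{eq:bary}. Hence
\[
\Delta(P_t)-\Delta(P)=(P_t-P)\Phi(h_t,q),
\]
and by \eqref{eq:dqm} the derivative at zero is $E[(\phi-\Delta)S]$.

Finally, the scores are dense in the space $L_2^0(P)$ of centered square-integrable functions. Let $T$ be bounded and centered. Let $K$ be the event that $|\xi^{-1}|$, $1/f$ and $E[|Y|\mid X]$ are all at most a given constant, for all $a,z$. Consider the line with score $T1_K+E[T\mid X]1_{K^c}$. Off $K$ we have $h_t=h$. On $K$ we have $h_t-h=O(t)$ uniformly, and $q$ is bounded. The line is thus regular, and its score tends to $T$ as the constant increases. \qed

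\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
Fix any $j$ with $P\in\M_j$. First, $\theta_j^*$ is the true value. Otherwise, replace $\theta_j^*$ by the true value and consider the first block that changes. By Lemma~\ref{lem:rob}, the equation for that block has a second zero, contrary to (R1).

By Lemma~\ref{lem:rob} again, $E[\phi_\theta]$ and $E[\Psi_{j,\theta}]$ are constant in $\theta_{-j}$ when $\theta_j=\theta_j^*$. Listing $\theta_j$ first, we obtain
\begin{equation}\label{eq:blocks}
G=(G_j\;\;0),\qquad J=\begin{pmatrix}J_j&0\\ \ast&\ast\end{pmatrix},\qquad
GJ^{-1}\Psi_\theta=G_jJ_j^{-1}\Psi_{j,\theta}.
\end{equation}
Put $\chi_\theta=\phi_\theta-GJ^{-1}\Psi_\theta$, so that $E[\partial\chi_{\theta^*}]=0$ and $IF_{\rm union}=\chi_{\theta^*}-\Delta$. Along a regular path in $\M_j$, let $\theta(t)$ consist of the true $\theta_j$ under $P_t$ and the fixed value $\theta^*_{-j}$. Then $\theta(t)-\theta^*=O(t)$. The definition of $\hat\theta$, Lemma~\ref{lem:rob} and \eqref{eq:blocks} give
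\[
\mr=\pn\chi_{\hat\theta},\qquad \Delta(P_t)=P_t\chi_{\theta(t)},\qquad \Delta=P\chi_{\theta^*}.
\]

Let $(Q,\theta)$ stand for either $(\pn,\hat\theta)$ or $(P_t,\theta(t))$, reading $o$ as $o_p$ in the first case. The function $Q\,\partial\Lambda$ converges uniformly on $B_0$ to the continuous function $P\,\partial\Lambda$. For $P_t$ this follows from stability. For $\pn$ it is the uniform law of large numbers for a continuous family on a compact set with an integrable envelope \citep[Lemma 2.4]{nm}. Therefore
\[
Q\Lambda_\theta=Q\Lambda_{\theta^*}+\{P\,\partial\Lambda_{\theta^*}+o(1)\}(\theta-\theta^*).
\]
The $\Psi$ rows and (R3) give $\hat\theta-\theta^*=O_p(n^{-1/2})$. Combining the rows as in $\chi$ gives $Q\chi_\theta=Q\chi_{\theta^*}+o(|\theta-\theta^*|)$. With \eqref{eq:dqm}, the two cases read
\begin{equation}\label{eq:two}
\mr-\Delta=\pn IF_{\rm union}+o_p(n^{-1/2}),\qquad
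\Delta(P_t)-\Delta=tE[IF_{\rm union}S]+o(t).
\end{equation}

The first equation is asymptotic linearity, and normality follows from the central limit theorem. By Le Cam's third lemma \citep[Example 6.7 and Lemma 25.14]{vdv}, it also implies that $\sqrt n(\mr-\Delta)$ tends to $N(sE[IF_{\rm union}S],E[IF_{\rm union}^2])$ under sampling from $P_{s/\sqrt n}$. The second equation shows that centering at $\Delta(P_{s/\sqrt n})$ removes the shift. This is regularity.

\paragraph{Part (b).}
Every block belongs to some $\theta_j$, so $\phi_{\theta^*}=\phi$. Every block also belongs to some $\theta_{-j}$, so $G=0$ by \eqref{eq:blocks}. Hence $IF_{\rm union}=\phi-\Delta$.

\paragraph{Part (c).}
By \eqref{eq:two}, it suffices to show that any $H\in L_2^0(P)$ orthogonal to the scores of all regular paths in $\Mu$ is zero. We use three kinds of lines. Each keeps some $\theta_j$ fixed and is therefore regular.

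A line with $E[S\mid W,V]=0$ preserves the law of $(W,V)$, so it lies in $\M_2$. Orthogonality to these scores shows that $H$ is a function of $(W,V)$. A line with $S=S(V)$ preserves the law of $(Y,W)$ given $V$, so it lies in $\M_3$. Orthogonality to these scores gives $E[H\mid V]=0$.

For the third line, put
\[
\epsilon=Y-h(W,A),\qquad B=\tanh Y-E[\tanh Y\mid W,V],\qquad \kappa=E[B\epsilon\mid V].
\]
Then $\kappa=E[\operatorname{cov}(\tanh Y,Y\mid W,V)\mid V]$, which is positive unless $Y$ is a function of $W$ in the stratum. By (N), $\epsilon=0$ wherever $\kappa=0$. With the convention $0/0=0$, define
\[
S=\lambda(X)\Bigl\{H-\frac{E[H\epsilon\mid V]}{\kappa}\,B\Bigr\}.
\]
For fixed $X$ the expression in braces is bounded, because $(W,A,Z)$ takes finitely many values. Choose $\lambda(X)>0$ so small that $|S|\le1/2$ and $\xi$ stays invertible along the line for $|t|\le1$. We have $E[S\mid V]=E[S\epsilon\mid V]=0$. The line thus preserves $f$ and, by Lemma~\ref{lem:id}, also $h$ and its slope $R$. So it lies in $\M_1$, and $0=E[HS]=E[\lambda(X)H^2]$. Hence $H=0$. \qed

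\section{Proof of the claims in Remark~\ref{rem:N}}\label{s:N}

This section is not needed for the theorems.

Suppose that $P(U=u\mid V)>0$ for every $u$, and that $Y=\rho(W)$ in the stratum $(a,z,x)$. By Assumptions \ref{a2} and \ref{a3}, $Y(a)=\rho(W)$ given $(U=u,X=x)$, for every $u$. So $\rho$ solves \eqref{eq:latent} at this $a$ and $x$, where $h(\cdot,a)$ is the unique solution. Thus (N) holds.

For a counterexample without (N), let $X$ and $U$ be independent Bernoulli$(1/2)$ variables, and put
\[
Z=U,\qquad P(A=1\mid U,X)=\frac1{2+UX},\qquad P(W=1\mid U,A,X)=\frac{1+U}3 .
\]
Let $Y(0)=Y(1)=W-(1+U)/3$. Assumptions \ref{a1}--\ref{a4} hold, with $m=R=h=\delta=0$ and $\xi=1/3$. Consequently $EIF=(2A-1)Y/f(A\mid Z)$.

Take saturated working models, except that $R$ and the contrasts of $\mu$ may not depend on $X$. All of them are correct. Conditions (R1)--(R3) hold with a normal working likelihood for $Y$, $b_0=(A,Z,AZ)^{\sf T}$ and $b_1=(Z,AZ)^{\sf T}$. Let $p$ be the probability function of $V$, and put
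\[
H=A(2X-1)(2Z-1)Y/p(V).
\]
Along a regular path, the derivatives of $m$ and $\mu$ in the stratum $v$ both equal $E[1(V=v)YS]/p(v)$. This follows from \eqref{eq:dqm}, since $Y-m=W-\mu=Y$ under $P$. Hence the differences
\[
\xi(1)|_{X=1}-\xi(1)|_{X=0}\qquad\text{and}\qquad R(1)|_{X=1}-R(1)|_{X=0}
\]
have derivatives $E[HS]$ and $3E[HS]$. The first difference is zero throughout $\M_2\cup\M_3$, and the second throughout $\M_1$. So $H$ is orthogonal to every score in $\Mu$. However,
\[
E[H\cdot EIF]=\frac29\sum_{x,z}(2x-1)(2z-1)(2+zx)=\frac29\ne0 .
\]
The bound in $\Mu$ is therefore strictly smaller than $E[EIF^2]$. \qed

\end{document}
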